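# A complexity dichotomy for path cover with length costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai et al. showed that a path cover with the fewest paths on one vertex, or with the fewest paths on at most two vertices, can be found in polynomial time. They used this to approximate a two-machine flow-shop problem. We determine exactly how far these two results extend, assuming P ≠ NP. Let a path on $k$ vertices cost $f(k)$, where $f$ is any fixed function with values in $\mathbb Q\cup\{+\infty\}$, not all infinite, that is computable in time polynomial in $k$. A cheapest path cover can be found in polynomial time if, after a simple normalization, the costs are $(a,0,b,0,b,\ldots)$ or $(a,b,0,0,\ldots)$. For every other $f$, the problem is NP-hard on planar bipartite graphs of maximum degree four. On general $n$-vertex graphs it is then also NP-hard to approximate within an additive error $\varepsilon n$, for some $\varepsilon>0$ depending on $f$. In digraphs, only the first family remains tractable.

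**Keywords:** Path cover, path factor, complexity dichotomy, inapproximability, flow-shop scheduling

## 1 Introduction

Many problems in scheduling and routing ask for a *path cover* of a graph, that is, a set of vertex-disjoint paths containing every vertex. One example is the two-machine flow-shop with $n$ unit jobs and a conflict graph. There, a cover of the complement graph by $\ell$ paths corresponds to a schedule of makespan $n+\ell$ [20]. Minimizing $\ell$ is NP-hard. Cai et al. [5] therefore minimized two other quantities: the number of paths of order 1, and the number of paths of order at most 2, where the *order* of a path is its number of vertices. They gave polynomial-time algorithms for both, and derived the approximation ratios $3/2$ and $4/3$ for the scheduling problem. We ask which other objectives of this kind can be optimized exactly.

Kobayashi et al. [14] introduced the general setting of costs that depend on path lengths. Here a *cost function* is a fixed map $f:\mathbb N\to\mathbb Q\cup\{+\infty\}$, where $\mathbb N=\{1,2,\ldots\}$. We require that $f$ is not identically $+\infty$ and that $f(k)$ is computable in time polynomial in $k$. The problem $\mathrm{PC}(f)$ asks for a path cover of minimum total cost when a path of order $k$ costs $f(k)$. We write $\mathrm{opt}_f(G)$ for this minimum and $n$ for the number of vertices of $G$. Negative costs are allowed, so maximization problems are included.

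Two operations on $f$ leave the problem unchanged. First, a path can be cut into pieces, so $f$ can be replaced by

$$f^*(k)=\min\{f(k_1)+\cdots+f(k_j)\ :\ j\ge1,\ k_1+\cdots+k_j=k\}.$$

The best way to cut is found by dynamic programming. Second, subtracting $\lambda k$ from each $f(k)$ subtracts $\lambda n$ from the cost of every cover. Put $\lambda=\inf_k f(k)/k$. If this infimum is attained, we call

$$g(k)=f^*(k)-\lambda k$$

the *normal form* of $f$. It is nonnegative and subadditive, it has a zero, and $\mathrm{opt}_f(G)=\mathrm{opt}_g(G)+\lambda n$. If the infimum is not attained, as for $f\equiv1$, then $f$ has no normal form. We single out two types of normal form:

$$\begin{aligned}
\text{type A:}\quad &(g(1),g(2),\ldots)=(a,0,b,0,b,0,b,\ldots), &&0\le b\le a\le\infty;\\
\text{type B:}\quad &(g(1),g(2),\ldots)=(a,b,0,0,0,\ldots), &&0\le b\le 2a\le\infty.
\end{aligned}$$

The two problems of Cai et al. have the costs $(1,0,0,\ldots)$ and $(1,1,0,0,\ldots)$. Maximum matching corresponds to $(1,0,1,0,\ldots)$.

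Several individual cost functions have been studied. On the positive side, Kaneko [11] characterized the graphs that can be covered by paths of order at least 3. Kano, Katona and Király [12] gave a formula for the largest number of vertices that disjoint paths of this kind can cover, which corresponds to the cost $(1,2,0,0,\ldots)$. Hartvigsen, Hell and Szabó [10] gave a polynomial-time algorithm.

On the negative side, covering by paths of one fixed order $k\ge3$ is NP-complete [13]. This holds even in bipartite graphs of maximum degree three, and the packing version is APX-hard [17]. Covering by paths of orders 2 and $2k+1$ is NP-complete for $k\ge2$ [16]. Minimizing the number of paths of order at most $k$ is NP-hard for $k\ge3$ (see [9]). For $k=3$, deciding whether this minimum is zero is NP-complete in planar bipartite graphs of maximum degree three [14].

The closest classification is that of Brewster et al. [4], for unweighted packings of digraphs by a family of directed paths. They found that essentially only the families of orders $\{2\}$ and $\{2,3\}$ are tractable. The undirected problem has more tractable cases, and we know of no earlier classification for it, even with costs in $\{0,1\}$.

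In this paper we classify all cost functions. In Section 2, we solve the types A and B in polynomial time for all $a$ and $b$, building on matching theory and on [10, 11, 12]. In Section 3, which is the main contribution, we prove that every other cost function is NP-hard on planar bipartite graphs of maximum degree four, and has a linear inapproximability gap on general graphs. We also classify the directed problem. One consequence is that, unless P = NP, maximum matching and the two problems of Cai et al. are, up to normalization, the only nontrivial tractable problems of minimizing the number of paths with prescribed orders. Section 4 gives some concluding remarks.

## 2 Solving $\mathrm{PC}(g)$ for the types A and B

We may assume that $a$ and $b$ are finite. If only $a$ is infinite, replace it by $nb+1$. If both are infinite, replace both by 1. In either case the type is preserved, and a cover that is optimal for the new costs is optimal for the old ones.

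### 2.1 Path Cover with a cost of type A

We treat digraphs directly, viewing an undirected edge as two opposite arcs. The case $b=a$ is maximum matching, and the case $b=0$ is solved in [4, 5, 6]. In general, the cost can be expressed as a convex function of the vertex degrees, to which a standard matching gadget applies.

**Theorem 2.1.** *If $g$ is of type A, then $\mathrm{PC}(g)$ is solvable in polynomial time in graphs and in digraphs.*

*Proof.* Consider the arc sets $F$ in which every in-degree and every out-degree is at most 1. Let $d(v)$ be the number of arcs of $F$ at $v$. Charge $v$ the amount $a$, $0$ or $b$ when $d(v)$ is $0$, $1$ or $2$, respectively.

The minimum total charge equals $\mathrm{opt}_g(G)$. Indeed, any cover can be cut into paths of order at most 3 without changing its cost, and its charge then equals its cost. Conversely, given $F$, delete one arc from each cycle. An isolated vertex or an isolated arc of $F$ costs exactly its charge. Every other component has charge at least $b$, and yields a path of order at least 2, whose cost is at most $b$.

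Build an undirected graph with three vertices $v^+,v^-,v^0$ for each $v$. For each arc $(u,v)$, add the edge $u^+v^-$ with weight $2a$. For each $v$, add the edges $v^0v^+$ and $v^0v^-$ with weight $a+b$. The matchings that use only edges of the first kind are exactly the sets $F$. The vertex $v^0$ can be matched in addition if and only if $d(v)\le1$.

Divide each weight $2a$ equally between the two ends of its arc. In the heaviest extension of $F$, the vertex $v$ then contributes $a+b$, $2a+b$ or $2a$ when $d(v)$ is $0$, $1$ or $2$. This is $2a+b$ minus its charge. Hence a maximum-weight matching minimizes the total charge. ∎

### 2.2 Path Cover with a cost of type B

Call a path *short* if its order is at most 2, and call a path cover *long* if it has no short path. A graph $H$ is *factor-critical* if $H-v$ has a perfect matching for every vertex $v$. A *sun* is $K_1$, $K_2$, or a graph obtained from a factor-critical graph $H$ with at least three vertices by attaching a new leaf $v'$ to each $v\in V(H)$. Let $\mathrm{sun}(G)$ be the number of components of $G$ that are suns.

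**Lemma 2.2** (Kaneko [11]; Hartvigsen, Hell and Szabó [10]). *A graph $G$ has a long cover if and only if $\mathrm{sun}(G-U)\le2|U|$ for every $U\subseteq V(G)$. In polynomial time, one can find a long cover or decide that none exists.*

Define

$$\mathrm{def}(G)=\max_{U\subseteq V(G)}\bigl(\mathrm{sun}(G-U)-2|U|\bigr),$$

and call a maximizing set $U$ a *barrier*. The next two lemmas adapt the structural arguments of [11, 12] to arbitrary weights. Give a sun $C$ the weight $w(C)=a$ if $C=K_1$, the weight $b$ if $C=K_2$, and the weight $\min\{a,b\}$ otherwise.

**Lemma 2.3.** *Let $g$ be of type B and let $C$ be a sun. Then $\mathrm{opt}_g(C)=w(C)$. Moreover, for every $u\in V(C)$ there is a cover of $C$ in which one path ends at $u$ and no other path is short. These covers can be found in polynomial time.*

*Proof.* The statements are clear for $K_1$ and $K_2$, since $b\le2a$. Otherwise let $H$ be as in the definition. Each edge $xy$ of a matching in $H$ gives a path $x'xyy'$. Thus, for any $v\in V(H)$, a perfect matching of $H-v$ gives a cover whose only short path is $vv'$. This proves the second statement, and also gives a cover of cost $b$.

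Next choose a neighbor $x$ of $v$ in $H$, and a perfect matching of $H-x$. Let it match $v$ to $y$. Take the singleton $v'$, the path $x'xvyy'$, and the paths given by the other matching edges. This cover costs $a$. Finally, every cover of $C$ has a short path, by Lemma 2.2 with $U=\emptyset$. ∎

For a barrier $U$, an *assignment* maps some of the sun components of $G-U$ to adjacent vertices of $U$, so that each vertex receives at most two suns.

**Lemma 2.4.** *Let $g$ be of type B and let $U$ be a barrier. Then $\mathrm{opt}_g(G)$ is the minimum, over all assignments, of the total weight of the unassigned suns. Given $U$, an optimal cover can be found in polynomial time. For $a=b=1$ the optimum is $\mathrm{def}(G)$.*

*Proof.* Take any cover. If one of its edges joins a sun to $U$, choose one such edge and assign the sun to its end in $U$. This gives an assignment. Each unassigned sun $C$ is covered by paths inside $C$, which cost at least $w(C)$. The lower bound follows.

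For the upper bound, let $U'\subseteq U$. The suns with no neighbor in $U'$ are still components of $G-(U\setminus U')$. Since $U$ is a barrier, at least $2|U'|$ suns must therefore have a neighbor in $U'$. By Hall's theorem, some assignment gives two suns to every vertex of $U$. So the sets of suns that can be assigned form a transversal matroid of rank $2|U|$. The weights are nonnegative, and hence a maximum-weight basis gives an optimal assignment in which every vertex of $U$ receives two suns.

For each $u\in U$, cover its two suns as in Lemma 2.3, so that in each of them one path ends at a neighbor of $u$. Join these two paths through $u$. No short path remains in these two suns. Cover each unassigned sun $C$ at cost $w(C)$.

Now let $C$ be a component of $G-U$ that is not a sun. For every $Q\subseteq V(C)$, comparing $U\cup Q$ with the barrier $U$ gives $\mathrm{sun}(C-Q)\le2|Q|$. So Lemma 2.2 supplies a long cover of $C$. The resulting cover of $G$ meets the lower bound. Exactly $\mathrm{def}(G)$ suns are unassigned, which proves the last statement. ∎

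This leads to the following algorithm.

> **Algorithm Barrier**$(G)$
>
> **Step 1.** Set $U=\emptyset$.
>
> **Step 2.** While some $v\notin U$ satisfies $\mathrm{def}(G-U-v)=\mathrm{def}(G-U)+2$, add $v$ to $U$.
>
> **Step 3.** Return the cover that Lemma 2.4 builds from $U$.

**Theorem 2.5.** *If $g$ is of type B, then Algorithm Barrier solves $\mathrm{PC}(g)$ in undirected graphs in polynomial time.*

*Proof.* By Lemma 2.4, $\mathrm{def}(H)$ is the minimum number of short paths in a cover of a graph $H$. This is the quantity studied in [5], and it can also be computed with Lemma 2.2, as follows. Add $j$ disjoint paths of order 3 to $H$, and join one end of each to all of $V(H)$. A cover of $H$ with at most $j$ short paths extends to a long cover of the new graph. Conversely, a long cover contains each added path whole, joined to $H$ by at most one edge. Deleting the added paths leaves at most $j$ short paths. Hence Step 2 takes polynomial time.

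The maximum of $\mathrm{sun}(H-Q)-2|Q|$ over the sets $Q$ containing $v$ is $\mathrm{def}(H-v)-2$. So the test in Step 2 holds exactly when $v$ lies in a barrier of $G-U$. At termination, the empty set is therefore the only barrier of $G-U$, and

$$\mathrm{sun}(G-U)=\mathrm{def}(G-U)=\mathrm{def}(G)+2|U|.$$

Thus $U$ is a barrier of $G$, and Lemma 2.4 applies. ∎

## 3 Hardness of $\mathrm{PC}(f)$ for all other costs

An instance of three-dimensional matching (3DM) consists of disjoint sets $X,Y,Z$ of size $q$ and a set of triples $T\subseteq X\times Y\times Z$. A *matching* is a set of disjoint triples, and it is *perfect* if its size is $q$. Let $\mathrm{pc}(H)$ be the minimum number of paths in a cover of a graph $H$. We use four known results.

- **(F1)** It is NP-complete to decide whether a 3DM instance has a perfect matching, even when the element–triple incidence graph is planar and each element lies in at most three triples [7].
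- **(F2)** There are constants $D$ and $\eta>0$ such that, when each element lies in at most $D$ triples, it is NP-hard to distinguish instances with a perfect matching from instances in which every matching has size at most $(1-\eta)q$ [19].
- **(F3)** The Hamiltonian cycle problem is NP-complete in planar bipartite graphs of maximum degree three [1].
- **(F4)** There is a constant $\gamma>0$ such that, given an $m$-vertex graph $H$ and an integer $1\le K\le m$, it is NP-hard to distinguish $\mathrm{pc}(H)\le K$ from $\mathrm{pc}(H)\ge K+\gamma m$.

Statement (F4) is the gap form of the inapproximability of the traveling salesman problem with distances 1 and 2 [2, 18]. Indeed, if the pairs at distance 1 form the graph $H$ and the optimal tour has length $L$, then $\mathrm{pc}(H)=\max\{1,L-m\}$.

We say that $\mathrm{PC}(f)$ has a *linear gap* if there is an $\varepsilon>0$ such that, given $G$ and a rational number $W$, it is NP-hard to distinguish $\mathrm{opt}_f(G)\le W$ from $\mathrm{opt}_f(G)\ge W+\varepsilon n$.

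### 3.1 Four constructions from three-dimensional matching

Each construction has a set of *good* orders and a set of *bad* orders. A perfect matching will give a cover by good paths, and a cover with few bad paths will give a large matching. Nothing is assumed about the remaining orders, so one construction serves many cost functions.

A *tail* at a vertex is a pendant path of new vertices attached to it. For each element $e$, take a path $R_e$ that consists of a *head* $h_e$ and a possibly empty tail at $h_e$. For each triple $\tau=(x,y,z)$, take a tree $\Gamma_\tau$ with a *port* for each of $x,y,z$. Join each port to the head of its element by an edge, called a *link*. The choices are listed below, where $p\ge4$ and $t=\max\{p,5\}$.

| Construction | Tree $\Gamma_\tau$ | Ports for $x,y,z$ | Orders of $R_x,R_y,R_z$ | Good orders | Bad orders |
|---|---|---|---|---|---|
| I$(p)$ | edge $cr$, with a tail of $p-2$ vertices at $r$ | $c,\ c,\ r$ | $2,\ t-3,\ 1$ | $p,t$ | $1,\ldots,p-1$ |
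| II | path $v_1\cdots v_6$, with a tail of 2 vertices at $v_5$ | $v_1,\ v_6,\ v_2$ | $3,\ 3,\ 2$ | $4$ | $1,2,5$ |
| III | path $v_1v_2v_3$ | $v_1,\ v_3,\ v_2$ | $2,\ 2,\ 2$ | $3$ | $1,2,4$ |
| IV | directed path $c\to r\to r'$ | $c,\ c,\ r$ | $1,\ 1,\ 1$ | $3$ | $1,2$ |

Construction IV is a digraph. Its links are $h_x\to c$, $c\to h_y$ and $h_z\to r$, and we regard $r'$ as a tail at $r$. In Constructions I and IV, the vertex $c$ needs either one large piece or two small pieces. This device is familiar from the 3DM reductions of Lenstra, Shmoys and Tardos [15].

**Lemma 3.1.** *Suppose each element lies in at most $D$ triples, and let $\kappa$ be the largest bad order of the construction.*

1. *If there is a perfect matching, then there is a cover by good paths.*
2. *If there is a cover with $\beta$ bad paths, then there is a matching of size at least $q-\kappa D\beta$.*
3. *Constructions I–III give bipartite graphs. For the instances in (F1), these graphs are planar and have maximum degree at most four.*

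*Proof.* (1) If $\tau$ is not in the perfect matching, cover $\Gamma_\tau$ on its own. It is a single good path, except in Construction II. There we take $v_1v_2v_3v_4$, and $v_6v_5$ followed by the tail. If $\tau=(x,y,z)$ is in the matching, cover $\Gamma_\tau\cup R_x\cup R_y\cup R_z$ as follows.

- In I and IV, join $R_x$ and $R_y$ through $c$, and take $h_zr$ followed by the tail.
- In II, extend $R_x$ by $v_1$, extend $R_y$ by $v_6$, and extend $R_z$ by $v_2v_3$. Take $v_4v_5$ followed by the tail.
- In III, extend each of $R_x,R_y,R_z$ by its port.

All these paths are good.

(2) Fix the cover, and call its edges *used*. Call $z\in Z$ *clean* if no bad path meets $R_z$, and no bad path meets $\Gamma_\tau\cup R_x\cup R_y$ for any triple $\tau=(x,y,z)$. The bad paths contain at most $\kappa\beta$ vertices, and each of these vertices prevents at most $D$ elements from being clean. So at least $q-\kappa D\beta$ elements of $Z$ are clean.

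If a tail has $j$ vertices, then all the orders $1,\ldots,j$ are bad. Consequently, when no bad path meets a tail, all its edges are used, including the edge that attaches it. This applies to every tail considered below.

Let $z$ be clean. Some link at $h_z$ is used, since otherwise $R_z$ would be a bad path. Let this link belong to $\tau=(x,y,z)$. We claim that the other two links of $\tau$ are also used.

*Construction I.* The vertex $r$ is joined to $h_z$ and to its tail, so $cr$ is unused. Each of $h_x,h_y$ is joined to its own tail. Hence the path through $c$ lies within $\{c\}\cup R_x\cup R_y$. If one of the two links at $c$ were unused, this path would have order at most $\max\{3,t-2\}\le p-1$, and would be bad.

*Construction II.* If $v_2v_3$ were unused, the path through $v_3$ would be $v_3$, or $v_3v_4$, or $v_3v_4v_5$ followed by the tail. These have the bad orders 1, 2 and 5. So $v_2v_3$ is used, and $v_1v_2$ is unused. As $v_1$ is not a singleton, its link is used.

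If $v_4v_5$ were unused, the path through $v_4$ would be a singleton, or $R_z$ extended by $v_2v_3v_4$, which has order 5. So $v_4v_5$ is used. Since $v_5$ is also joined to its tail, $v_5v_6$ is unused. Hence the link at $v_6$ is used.

*Construction III.* If the link at $v_1$ were unused, the path through $v_1$ would be a singleton, or $R_z$ extended by $v_2v_1$, which has order 4. Both are bad. The same argument applies to $v_3$.

*Construction IV.* The arc $h_z\to r$ is used, so $c\to r$ is not. No arc enters $h_x$ and no arc leaves $h_y$. Since the path through $c$ has order at least 3, it is $h_x\to c\to h_y$.

This proves the claim. Moreover, $h_x$ and $h_y$ each have only one used link. In I–III, this is because they are joined to their nonempty tails. In IV, it is because all links at $h_x$ leave it and all links at $h_y$ enter it. Choosing one such triple for each clean $z$ therefore gives a matching.

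(3) Give all copies of the tree the same proper two-coloring. The ports adjacent to a given head are copies of one tree vertex, so the coloring extends to the paths $R_e$. The graph arises from the incidence graph by expanding vertices of degree three into trees and attaching tails, and both operations preserve planarity. Tree vertices have degree at most three, and heads have degree at most four. ∎

### 3.2 Path Cover with a cost that has a normal form

The zeros of a normal form $g$ are closed under addition, and in most cases they alone determine which construction to use. The exception is $g(2)=0$. In that case the odd orders may all have positive costs that decrease indefinitely. We handle it by putting prices on the two color classes of the graph.

**Theorem 3.2.** *Let $f$ have the normal form $g$. If $g$ is of neither type A nor type B, then $\mathrm{PC}(f)$ is NP-hard on planar bipartite graphs of maximum degree four, and has a linear gap on general graphs. If $g$ is of type B but not of type A, then $\mathrm{PC}(f)$ has a linear gap on digraphs.*

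*Proof.* It suffices to treat $\mathrm{PC}(g)$. In each case we choose a construction, a number $W$ and a constant $\delta>0$ with the following property:

$$\text{a cover by good paths costs }W,\text{ and a cover with }\beta\text{ bad paths costs at least }W+\delta\beta. \tag{1}$$

By Lemma 3.1, the optimum is then at most $W$ exactly when there is a perfect matching. Together with (F1), this gives the NP-hardness. For the negative instances of (F2), every cover has $\beta\ge\eta q/(\kappa D)$. Since $n=O(q)$, this gives the linear gap.

Let $S=\{k:g(k)=0\}$ and $s=\min S$. If $s=1$, then $g\equiv0$ is of type A. So $s\ge2$.

*Case 1: $s\ge3$.* If $3,4,5\in S$, then $S=\{3,4,5,\ldots\}$ and $g$ is of type B with $b>0$. These are exactly the costs in the statement about digraphs, and for them we use Construction IV. Otherwise we choose as follows.

| Condition | Construction |
|---|---|
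| $s=3$ and $4\notin S$ | III |
| $s\in\{3,4\}$, $4\in S$ and $5\notin S$ | II |
| $s=4$ and $5\in S$ | I$(4)$ |
| $s\ge5$ | I$(s)$ |

These conditions exhaust the possibilities. Each time, the good orders belong to $S$ and the finitely many bad orders do not. Thus (1) holds with $W=0$.

*Case 2: $s=2$.* All even orders cost zero. Put $\varphi(i)=g(2i+1)$ for $i\ge0$. By subadditivity, $\varphi$ is nonincreasing. Since $g$ is not of type A, there is an $i_0\ge2$ with $\varphi(i_0)<\varphi(i_0-1)$. Choose a rational $\mu>0$ such that

$$\varphi(i_0)+\mu i_0<\varphi(i_0-1). \tag{2}$$

As $\varphi\ge0$, the minimum

$$\alpha=\min_{i\ge0}\bigl(\varphi(i)+\mu i\bigr)$$

exists, and it is finite and nonnegative. Let $\ell$ be the smallest minimizer. By (2), we have $\ell\ge i_0\ge2$.

Use Construction I$(2\ell+1)$. Let $V^+$ be the color class containing the vertices $c$, and let $V^-$ be the other class. Each tree has $\ell+1$ vertices in $V^+$ and $\ell$ vertices in $V^-$. The same holds for the union of one $R_x$, one $R_y$ and one $R_z$. Give each vertex of $V^+$ the price $\alpha$, and each vertex of $V^-$ the price $-\alpha-\mu$. The total price is

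$$W=(q+|T|)(\alpha-\mu\ell)=(q+|T|)\,\varphi(\ell).$$

A cover by good paths has $q+|T|$ paths of order $2\ell+1$, so it costs $W$.

Define the *excess* of a path as its cost minus the total price of its vertices. Every cover costs $W$ plus the sum of its excesses. There are three kinds of path.

- A path of order $2i$ has excess $\mu i\ge\mu$.
- A path of order $2i+1$ with its ends in $V^-$ has excess $\varphi(i)+\alpha+\mu(i+1)\ge\mu$.
- A path of order $2i+1$ with its ends in $V^+$ has excess $\varphi(i)+\mu i-\alpha$. This is nonnegative, and it is positive when $i<\ell$.

So no excess is negative, and the excess of a bad path is at least a positive constant. This proves (1). ∎

**Remark 3.3.** If $\varphi$ has a zero in Case 2, we can take $i_0$ to be its first zero. Then $\varphi(\ell)=0$. Thus the reductions to $\mathrm{PC}(g)$ can be made with $W=0$ whenever $S$ is not the set of even numbers.

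### 3.3 Path Cover with a cost that has no normal form

Put $\rho(k)=f(k)/k$. Call $k$ a *record* if $\rho(k)$ is finite and $\rho(k)<\rho(j)$ for all $j<k$. When $\inf\rho$ is not attained, there are infinitely many records. If the number of vertices is a record, then a Hamiltonian path is cheaper than every other kind of cover. However, the records may be too sparse for a reduction by padding. In a long interval without records we use Construction I instead.

**Theorem 3.4.** *If $f$ has no normal form, then $\mathrm{PC}(f)$ is NP-hard (under Turing reductions) on planar bipartite graphs of maximum degree four, and has a linear gap on general graphs.*

*Proof.* For the first statement, take an instance of (F1), and compute an equivalent instance $H$ of (F3). Fix a record $k_0\ge5$, and put

$$N=\max\{k_0+1,\ |V(H)|+2,\ q+|T|\}.$$

Compute $\rho(1),\ldots,\rho(N^2)$.

Suppose there is a record $k\in[N,N^2]$. For an edge $uv$ of $H$, attach a leaf at $u$ and a nonempty tail at $v$, so that the new graph has exactly $k$ vertices. It is planar and bipartite, with maximum degree at most four. A cover with two or more paths costs more than $k\rho(k)=f(k)$. Hence the optimum is at most $f(k)$ exactly when $H$ has a Hamiltonian cycle through $uv$. Testing the at most three edges at one vertex decides the instance.

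Otherwise, let $p$ be the largest record below $N$, so that $p\ge5$. Construction I$(p)$ has $n=p(q+|T|)\le N^2$ vertices. We have $\rho(j)\ge\rho(p)$ for every $j\le n$, with strict inequality for $j<p$. By Lemma 3.1, the optimum is at most $n\rho(p)$ exactly when there is a perfect matching.

For the linear gap, let $L=\lceil8/\gamma\rceil$ and fix a record $k_1>L$. Choose $\delta>0$ such that $\rho(j)\ge\rho(k_1)+\delta$ for all $j\le L$. Take an instance $(H,K)$ of (F4). We may assume that $H$ has $m\ge k_1$ vertices.

Now put $N=m+K$. Let $k$ minimize $\rho$ on $\{1,\ldots,2N\}$, and let $n$ be the smallest multiple of $k$ that is at least $N$. Then $n\le2N\le4m$. Form $G$ from $H$ by adding vertices $u_1,\ldots,u_K$, each adjacent to all of $V(H)$, and a tail of $n-N$ vertices at $u_1$. Set $W=n\rho(k)$.

If $\mathrm{pc}(H)\le K$, cover $H$ by exactly $K$ paths $P_1,\ldots,P_K$. The tail followed by $u_1P_1u_2P_2\cdots u_KP_K$ is a Hamiltonian path of $G$. Cutting it into paths of order $k$ gives a cover of cost $W$.

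If $\mathrm{pc}(H)\ge K+\gamma m$, then every cover of $G$ has at least $\gamma m$ paths. This is because deleting $u_1,\ldots,u_K$ increases the number of paths by at most $K$ and separates $H$ from the tail. At most $n/L\le\gamma m/2$ of the paths have order greater than $L$. A path of order $j$ costs at least $j\rho(k)$, and it costs at least $j\rho(k)+\delta$ if $j\le L$. The cover therefore costs at least

$$W+\delta\gamma m/2\ \ge\ W+\delta\gamma n/8. \qquad ∎$$

### 3.4 The dichotomy and its consequences

Hardness for graphs passes to digraphs when each edge is replaced by two opposite arcs. Theorems 2.1, 2.5, 3.2 and 3.4 thus give the classification.

**Theorem 3.5.** *Let $f:\mathbb N\to\mathbb Q\cup\{+\infty\}$ be fixed, not identically $+\infty$, and computable in time polynomial in its argument.*

1. *In undirected graphs, $\mathrm{PC}(f)$ is solvable in polynomial time if $f$ has a normal form of type A or B. Otherwise it is NP-hard (under Turing reductions) on planar bipartite graphs of maximum degree four, and has a linear gap on general graphs.*
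2. *In digraphs, $\mathrm{PC}(f)$ is solvable in polynomial time if $f$ has a normal form of type A. Otherwise it has a linear gap.*

The remaining statements concern undirected graphs. We first specialize to objectives that count paths, as those of [5] do.

**Corollary 3.6.** *Let $A\subseteq\mathbb N$ be a fixed nonempty set whose indicator function is computable in time polynomial in its argument, and let $S$ be its closure under addition. The number of paths with order outside $A$ can be minimized in polynomial time if $S$ is one of*

$$\{1,2,3,\ldots\},\qquad\{2,4,6,\ldots\},\qquad\{2,3,4,\ldots\},\qquad\{3,4,5,\ldots\}.$$

*Otherwise it is NP-complete to decide whether the minimum is zero, even in planar bipartite graphs of maximum degree four. In general graphs it is then NP-hard to distinguish a minimum of zero from a minimum of at least $\varepsilon n$, for some $\varepsilon>0$.*

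*Proof.* Here $\lambda=0$, and the normal form is 0 on $S$ and 1 elsewhere. It is of type A or B exactly for the four listed sets. For the other sets, apply Theorem 3.2 and Remark 3.3. ∎

In particular, for each fixed $k\ge4$, the problem of covering the most vertices by disjoint paths of order at least $k$ [8, 9, 14] has no polynomial-time approximation scheme (PTAS) unless P = NP. This holds even for graphs in which all vertices can be covered.

**Corollary 3.7.** *Assume P ≠ NP. Let $f\ge0$ be a cost function with $f(1)<\infty$ that has no normal form of type A or B. Then $\mathrm{PC}(f)$ has no PTAS. If $\lambda>0$, it has a constant-ratio approximation algorithm. If $\lambda=0$ and the zero set of $f^*$ is not the set of even numbers, it has none.*

*Proof.* We have $\lambda n\le\mathrm{opt}_f(G)\le f(1)n$. The upper bound and the linear gap exclude a PTAS. If $\lambda>0$, the cover by singletons has ratio at most $f(1)/\lambda$.

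For the last statement, a constant-ratio algorithm would decide the gap problem whenever $W/n$ is small enough. If $f$ has a normal form, Remark 3.3 gives $W=0$. If it has none, then in the proof of Theorem 3.4 the quantity $W/n=\rho(k)$ tends to $\lambda=0$ as $m$ grows. ∎

For example, partitioning a graph into the fewest paths of order at most $k$ has no PTAS for any fixed $k\ge3$, unless P = NP. Finally, we return to the flow-shop problem.

**Corollary 3.8.** *Assume P ≠ NP, and let $f$ be a cost function for which $\mathrm{PC}(f)$ is solvable in polynomial time. For every $n$ divisible by 6, there is an $n$-job instance of $F2\mid G=(V,E),\,p_{ij}=1\mid C_{\max}$ with optimal makespan $n+1$ in which some $f$-optimal path cover gives makespan at least $4n/3$.*

*Proof.* Let the complement of the conflict graph be a path of order $n$. By Theorem 3.5, $f$ has a normal form of type A or B. Cut the path into pieces of order 2 for type A, and of order 3 for type B. This cover has normalized cost zero. Cutting the pieces further according to $f^*$ gives an $f$-optimal cover with at least $n/3$ paths. ∎

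## 4 Concluding remarks

We classified path cover for all fixed, polynomial-time computable length costs, in graphs and in digraphs. The two exact results of [5] lie in two tractable families with two parameters each. Unless P = NP, there are no other tractable costs, and the second result does not extend to digraphs.

Corollary 3.8 shows that optimality for a tractable length cost cannot by itself guarantee a scheduling ratio below $4/3$. This limits the method only. The unit-job problem reduces to the traveling salesman problem with distances 1 and 2, for which other techniques give the ratio $8/7$ [3].

Two questions remain. Our hard planar instances have maximum degree four, whereas degree three is known to suffice for some individual costs [14]. We do not know whether it suffices for all of them. Corollary 3.7 also leaves open whether a constant ratio is possible when the even orders are free and the costs of the odd orders are positive but tend to zero.
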